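# Nonparametric Online Prediction in Worst-Case Logarithmic Time with Optimal Universal Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a deterministic, parameter-free online predictor of discrete labels from multivariate features, under the logarithmic loss. It is pointwise universal, with arbitrary labels, for every feature process for which any predictor is. On individual sequences, it attains the minimax regret $n^{d/(d+\beta)}$ against Hölder models of all exponents $\beta\le1$ at once, with no logarithmic factor. It processes the $n$-th sample in $O(\log n)$ time in the worst case, which is optimal in the comparison model. This strengthens the theorem of Lhéritier and Cazals, which assumes i.i.d. samples with densities, gives no rate, and comes with a time bound in probability. The main tool is a k-d tree whose cells inherit a prior from their parents, so that each new cell costs a constant number of nats.

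## 1 Introduction

**Universal prediction with side information.** At time $t$, a predictor sees features $z_t\in\mathbb R^d$, assigns probabilities to the labels, and pays minus the logarithm of the probability of the observed label $l_t$. For this problem, Lhéritier and Cazals [9] introduced the *kd-switch* distribution, which runs context tree switching [14, 15] on a random k-d tree. They assume i.i.d. samples whose features have a density given the label. They prove that the normalized loss is then asymptotically at most the conditional entropy $H(L|Z)$, almost surely. The time per sample is $O(\log n)$ in probability. Finite length bounds are left open.

For other losses, the weakest possible assumption on the features has since been identified. Hanneke [6] showed that universal learning requires *sublinear measurable visits* (SMV), a condition much weaker than stationarity. Blanchard [2] proved it sufficient for noiseless labels. Following [7], Blanchard and Jaillet [4] extended this to adversarial labels, for losses that are powers of a metric. These results concern consistency, and give neither minimax rates nor logarithmic running times.

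For the log loss, Bilodeau, Foster and Roy [1] showed nonconstructively that the minimax regret against Lipschitz models is $\Theta(n^{d/(d+1)})$. The predictor of Wu et al. [16] attains it by mixing over a cover, whose size is exponential in a power of $n$. Efficient chaining algorithms [5, 10] need bounded gradients, which the log loss lacks. Context tree methods are fast, but their bounds charge $\log n$ per cell and so miss the minimax rates by a logarithmic factor. This applies in particular to the adaptive rates of Aggregated Mondrian Forests [11].

We present one predictor, *kd-inherit*, that is optimal in three respects.

1. It is pointwise universal under SMV, and no predictor is universal without SMV (Theorem 1).
2. It attains the minimax regret over Hölder classes up to a constant factor, without knowing the smoothness or the horizon (Theorem 2).
3. Its time per sample is $O(\log n)$ on every sequence, and property 1 requires $\Omega(\log n)$ comparisons (Theorem 3).

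We know of no earlier predictor proved to have either property 1 or property 2 in polylogarithmic time per sample. We also show that kd-switch itself needs no density assumption, but has neither property (Proposition 1).

Several ingredients are borrowed. Refining a region after a set number of visits appears in [8, 13]. Initializing a context from its parent is a compression heuristic [12]. Treating rare and repeated features separately, and the continuity property behind Lemma 3, are due to Blanchard, Hanneke and Jaillet [3]. The main new step is Lemma 1, which shows that inheritance removes the logarithmic cost of a cell on every label sequence. Proofs are given in Appendix A.

## 2 Basic definitions and notations

The alphabet is $\mathcal L=\{\lambda_1,\dots,\lambda_K\}$ with $K\ge2$, and $\Delta$ is the set of distributions on it. We write $x^n$ for $x_1,\dots,x_n$, and $|v|$ for the sum of the entries of $v\in\mathbb R_+^K$. Entropies and the divergence $\mathrm{KL}$ are in nats, and $\chi^2(p\|q)=\sum_\lambda(p(\lambda)-q(\lambda))^2/q(\lambda)$.

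The feature space is $\Omega=[0,1]^d$. Features in $\mathbb R^d$ are first sent into $\Omega$ by applying $x\mapsto\frac12+\frac{x}{2(1+|x|)}$ to each coordinate. This is a homeomorphism onto $(0,1)^d$, so the universality results hold unchanged in $\mathbb R^d$. On bounded sets, it changes Hölder constants by a bounded factor.

A *predictor* is a product of conditional distributions, $Q(l^n|z^n)=\prod_{t\le n}Q(l_t|l^{t-1},z^t)$. A mixture of predictors is a predictor. A *model* is a Borel map $f:\Omega\to\Delta$, and the *regret* against it is
$$R_n(Q,f)\equiv-\ln Q(l^n|z^n)+\sum_{t\le n}\ln f(l_t|z_t).$$
Labels are *drawn from $f$* if $L_t$ has law $f(\cdot|Z_t)$ given $(L^{t-1},Z^t)$. The features may then depend on past labels in any way.

A predictor $Q$ is *pointwise universal* for a feature process $(Z_t)$ if, for every label process, however it depends on the features, and for every model $f$,
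$$\limsup_{n\to\infty}\tfrac1nR_n(Q,f)\le0\quad\text{a.s.}$$
The process satisfies *SMV* [6] if, for every countable Borel partition of $\Omega$, the number of parts visited by $Z^n$ is $o(n)$ almost surely.

## 3 The kd-inherit distribution

**Dyadic k-d tree.** The root cell is $\Omega$. A cell of depth $k$ is halved along coordinate $1+(k\bmod d)$, with points on the cut going to the left child. Its *level* is $i=\lfloor k/d\rfloor$, and its diameter in the sup norm is $2^{-i}$.

**Inheritance.** Fix $j\in\mathbb Z$. A cell $\gamma$ of level $i$ has *capacity*
$$T_\gamma\equiv4^{\max(0,\,i-j)}.$$
It is *full* once it has served $T_\gamma$ samples. Sample $t$ is served by the shallowest cell $\gamma_t$ that contains $z_t$ and is not yet full.

Let $c_\gamma\in\mathbb N^K$ count the labels served by $\gamma$ so far, and let $p_\gamma=c_\gamma/|c_\gamma|$. When a cell $\pi$ becomes full, each child $\gamma$ inherits the vector
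$$b_\gamma\equiv\frac{T_\gamma}{36}\,p_\pi .$$
The root has $b_\Omega=0$. The predictor $P_j$ uses the Dirichlet posterior mean in the serving cell:
$$P_j(\lambda|l^{t-1},z^t)\equiv\frac{b_{\gamma_t}(\lambda)+c_{\gamma_t}(\lambda)+1}{|b_{\gamma_t}|+|c_{\gamma_t}|+K}.\tag{1}$$
At the root, this is the Laplace estimator.

**Mixing over scales.** For $j\le0$, let $\tilde P_j=P_j$. For $j\ge1$, let $\tilde P_j$ predict uniformly on the first $2^j$ samples, discard them, and run $P_j$ on the rest. Set
$$P_{\rm inh}\equiv\sum_{j\in\mathbb Z}\tfrac13\,2^{-|j|}\,\tilde P_j .$$

**Repeated features.** Sample $t$ belongs to *layer* $r\ge0$ if the number of occurrences of $z_t$ in $z^t$ lies in $[2^r,2^{r+1})$. Let $(l^{(r)},z^{(r)})$ be the subsequence in layer $r$. Let $P_{\rm pt}$ run a separate Laplace estimator for each distinct feature vector. Set
$$P_{\rm rep}(l^n|z^n)\equiv\prod_{r\ge0}\Big[\tfrac12P_{\rm inh}(l^{(r)}|z^{(r)})+\tfrac12P_{\rm pt}(l^{(r)}|z^{(r)})\Big],$$
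where empty layers contribute $1$. This is a predictor because $z^t$ determines the layer of sample $t$.

**Definition of $P_{\rm kdi}$.** The kd-inherit distribution is
$$P_{\rm kdi}\equiv\tfrac12P_{\rm inh}+\tfrac12P_{\rm rep}.$$

## 4 Pointwise universality and minimax regret

**Theorem 1.** *If $(Z_t)$ satisfies SMV, then $P_{\rm kdi}$ is pointwise universal for it. Otherwise no predictor is, even a randomized one that knows the law of $(Z_t)$.*

In particular, the conclusion of [9, Thm. 1] holds without independence or densities.

**Corollary 1.** *For every stationary ergodic process $(Z_t,L_t)$,*
$$\limsup_{n\to\infty}-\tfrac1n\ln P_{\rm kdi}(L^n|Z^n)\le H(L_1|Z_1)\quad\text{a.s.}$$
*For i.i.d. samples, the limit exists and equals $H(L_1|Z_1)$ almost surely.*

For $a\in\{1,2\}$, $\beta\in(0,1]$ and $\Lambda>0$, let $\mathcal F_a(\beta,\Lambda)$ be the class of models such that
$$\big|f(\lambda|z)^{1/a}-f(\lambda|z')^{1/a}\big|\le\Lambda\|z-z'\|_\infty^\beta\quad\text{for all }\lambda,z,z'.$$
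Probabilities may vanish in both classes. A model of $\mathcal F_1(\beta,\Lambda)$ with all probabilities at least $\eta>0$ belongs to $\mathcal F_2(\beta,\Lambda/(2\sqrt\eta))$.

For $s\in[1,d]$, an *$(s,B)$-set* is a nonempty subset of $\Omega$ that meets at most $B2^{sm/d}$ cells of depth at most $m$, for every $m\ge0$. The whole cube is a $(d,2)$-set.

**Theorem 2.** *There are absolute constants $C,c>0$ with the following properties. Let the features lie in an $(s,B)$-set, and put*
$$\Gamma_a\equiv CK\Big(B\,(\Lambda^an)^{s/(s+a\beta)}+B+\ln n\Big).$$

*(i) For every $f\in\mathcal F_1(\beta,\Lambda)$ and every sequence $(l^n,z^n)$, we have $R_n(P_{\rm kdi},f)\le\Gamma_1$.*

*(ii) If the labels are drawn from $f\in\mathcal F_2(\beta,\Lambda)$, then $\mathbb E R_n(P_{\rm kdi},f)\le\Gamma_2$.*

*(iii) Fix $d,a,\beta,\Lambda$. For all large $n$ and every predictor $Q$, there are $z^n\in\Omega^n$ and $f\in\mathcal F_a(\beta,\Lambda)$ such that, with labels drawn from $f$,*
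$$\mathbb E R_n(Q,f)\ge c\,(\Lambda^an)^{d/(d+a\beta)}.$$

On the cube, both upper bounds are thus asymptotically tight up to a factor depending only on $K$. Part (iii) is a standard lower bound (see [1, 17]), which we prove for completeness.

The upper bounds are proved in three steps. We compare $P_j$ with an arbitrary assignment of distributions to cells, choose this assignment for a regular model, and then pass to all models.

**A constant cost per cell.**

**Lemma 1.** *Assign a strictly positive $q_\gamma\in\Delta$ to each cell. Let $\chi_\gamma$ be the larger value of $\chi^2(q_\gamma\|q_{\gamma'})$ over the two children $\gamma'$ of $\gamma$. For all $j$, all $n\ge1$ and all $(l^n,z^n)$,*
$$-\ln P_j(l^n|z^n)\le K(1+\ln n)+\sum_{t\le n}\Big(\ln\frac1{q_{\gamma_t}(l_t)}+\frac{36K}{T_{\gamma_t}}+\chi_{\gamma_t}\Big).$$

The middle term adds up to at most $36K$ in each cell. An inherited prior is misleading when the parent's labels fit $q_\pi$ badly. But the predictor has then already gained on $q_\pi$ inside the parent, and this gain pays for both children.

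**Regret against regular models.** Let $N_m$ be the number of cells of depth at most $m$ that contain a point of $z^n$.

**Lemma 2.** *Let $\varepsilon_i\in(0,1]$ satisfy $\varepsilon_i/4\le\varepsilon_{i+1}\le\varepsilon_i$ for all $i\ge0$, and let $a\in\{1,2\}$. Suppose that*
$$\big|f(\lambda|z)^{1/a}-f(\lambda|z')^{1/a}\big|^a\le\varepsilon_i$$
*for all $\lambda$ whenever $z,z'$ share a cell of level $i$. Let $m\ge0$ be an integer and $u=\lfloor m/d\rfloor$. If $a=1$, then on every sequence*
$$R_n(P_{\rm inh},f)\le200K\,\big(N_m+2^u+n\varepsilon_u+\ln n\big).$$
*If $a=2$ and the labels are drawn from $f$, the same holds with expectations on both sides.*

**Universal discretization under SMV.** Let $V_n(A)$ be the number of *distinct* points of $Z^n$ in $A$, and let $\nu(A)=\limsup_nV_n(A)/n$. A *step function* is a function that is constant on the cells of some depth.

**Lemma 3.** *Assume SMV. For every Borel map $h$ from $\Omega$ to a finite set and every $\delta>0$, there is a step function $g$ into the same set with $\mathbb E\,\nu(\{g\ne h\})\le\delta$.*

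Theorem 1 follows by using Lemmas 2 and 3 on the low layers, where each point occurs a bounded number of times, and $P_{\rm pt}$ on the high layers.

**The scope of kd-switch.** Call a predictor *order-based* if it uses the features only through the order relations among $z_1[i],\dots,z_t[i]$ in each coordinate $i$. The kd-switch distribution, its weighting variant and their ensembles are order-based.

**Proposition 1.** *(i) For every i.i.d. source, the normalized loss of kd-switch has limit superior at most $H(L|Z)$ almost surely.*

*(ii) There are an SMV process and labels on which a Lipschitz model has zero loss, while every order-based predictor, even a randomized one, has loss at least $n\ln2-o(n)$ almost surely.*

## 5 Online algorithm

### 5.1 Algorithm

**Outline.** Consider first one copy of $P_{\rm inh}$. An index $j$ is *active* at time $n$ if $j\ge1$ and $2^j<n$, or if $j\le0$ and $4^{-j}<n$. Each active index has a weight
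$$W_j=\tfrac13 2^{-|j|}\tilde P_j(l^{n-1}|z^{n-1}).$$
The inactive indices form two groups, $j\ge1$ and $j\le0$, and we store the total weight of each.

The *frontier* of an active $j$ consists of the cells that are not full but whose proper ancestors all are. The indices share one tree. Each node holds a doubly linked list with one record for each index whose frontier contains it. The record stores $j$, the vector $b_\gamma+c_\gamma$ and the remaining capacity.

**Step 1: Activation.** A newly active index takes its share of its group's weight, in proportion to the prior. If $j\ge1$, it gets an empty record at the root. If $j\le0$, its root has just become full, and it gets records at the two children, computed from the global label counts.

**Step 2: Prediction.** Walk from the root towards $z_n$, reading the lists, until all active indices have been met. Evaluate (1) for each record. Output the weighted average of these predictions and those of the two groups. The group $j\ge1$ predicts uniformly, and the group $j\le0$ uses the global Laplace estimator.

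**Step 3: Updates.** Multiply each weight by the probability it gave to $l_n$. Update the global counts and the records read in Step 2. Replace each record that has become full by two records at its children.

**Layers.** A balanced search tree, ordered lexicographically, stores the distinct features. Each entry holds a number of occurrences and the label counts in its current layer. One lookup gives the layer $r$ of the new sample and the prediction of $P_{\rm pt}$. Steps 1–3 are run on the global copy of $P_{\rm inh}$ and on the copy for layer $r$. The two-component mixtures are evaluated from the running probabilities of their components.

### 5.2 Correctness

Through time $n$, an inactive $j\ge1$ is still in its uniform phase, and an inactive $j\le0$ is still served by the root. The members of each group therefore have identical predictions, and merging them is exact. The frontier of an active index partitions $\Omega$. So the walk meets exactly one of its records, that of the serving cell.

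### 5.3 Complexity

Arithmetic operations and comparisons have unit cost. A predictor is *comparison-based* if, before predicting, it examines $z_n$ only through tests $z_n[i]\le x$ or $z_n[i]<x$. Each test may depend arbitrarily on past samples and earlier answers.

**Theorem 3.** *The algorithm is comparison-based and processes sample $n\ge2$ in $O((d+K)\log n)$ operations on every sequence. Conversely, let $0<\alpha<1$. No comparison-based predictor that makes at most $\alpha\log_2n$ tests at all large times $n$ is pointwise universal for all SMV processes.*

## 6 Outlook

Three questions remain. The first is to reach the minimax rates for $\beta>1$ in logarithmic time, which seems to require inheriting local polynomials. The second is to obtain the optimal regret against $\mathcal F_2$ for arbitrary labels, since Theorem 2(ii) assumes labels drawn from the model. The third is practical performance: the constants have not been optimized, and we report no experiments.

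## References

[1] B. Bilodeau, D. J. Foster, and D. M. Roy. Tight bounds on minimax regret under logarithmic loss via self-concordance. *ICML*, 2020.

[2] M. Blanchard. Universal online learning: an optimistically universal learning rule. *COLT*, 2022.

[3] M. Blanchard, S. Hanneke, and P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.

[4] M. Blanchard and P. Jaillet. Universal regression with adversarial responses. *Annals of Statistics*, 2023.

[5] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

[6] S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *JMLR*, 2021.

[7] S. Hanneke. Universally consistent online learning with arbitrarily dependent responses. *ALT*, 2022.

[8] E. Hazan and N. Megiddo. Online learning with prior knowledge. *COLT*, 2007.

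[9] A. Lhéritier and F. Cazals. Low-complexity nonparametric Bayesian online prediction with universal guarantees. *NeurIPS*, 2019.

[10] P. Liautaud, P. Gaillard, and O. Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741.

[11] J. Mourtada, S. Gaïffas, and E. Scornet. AMF: Aggregated Mondrian forests for online learning. *JRSS B*, 2021.

[12] D. Shkarin. PPM: one step to practicality. *Data Compression Conference*, 2002.

[13] A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.

[14] J. Veness, K. S. Ng, M. Hutter, and M. Bowling. Context tree switching. *Data Compression Conference*, 2012.

[15] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens. The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory*, 1995.

[16] C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Precise regret bounds for log-loss via a truncated Bayesian algorithm. *NeurIPS*, 2022.

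[17] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## A Proofs

**Proof of Lemma 1.** For $v\in\mathbb R_+^K$, let $\Psi(v)=\sum_\lambda v(\lambda)\ln(|v|/v(\lambda))$, with zero entries contributing $0$. For $v\neq0$ and strictly positive $\theta\in\Delta$,
$$\sum_\lambda v(\lambda)\ln\frac1{\theta(\lambda)}=\Psi(v)+|v|\,\mathrm{KL}\big(v/|v|\,\big\|\,\theta\big)\ge\Psi(v).\tag{2}$$

*One prediction.* Let $\varphi(x)=(x+1)\ln(x+1)-x\ln x$. Then $\varphi(x)-\ln(x+1)=x\ln(1+1/x)$ lies in $[\frac x{x+1},1]$. With $e_\lambda$ the unit vector at $\lambda$, this gives
$$\Psi(v+e_\lambda)-\Psi(v)=\varphi(|v|)-\varphi(v(\lambda))\ge\ln\frac{|v|+1}{v(\lambda)+1}-\frac1{|v|+1}.$$
Since $\ln\frac{|v|+K}{|v|+1}\le\frac{K-1}{|v|+1}$, we obtain
$$\ln\frac{|v|+K}{v(\lambda)+1}\le\Psi(v+e_\lambda)-\Psi(v)+\frac K{|v|+1}.\tag{3}$$
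In particular, by (2) and (3), the Laplace estimator has regret at most $K(1+\ln n)$ against every constant model.

From now on, counts and fullness refer to the state after $n$ samples. Write $n_\gamma=|c_\gamma|$, and consider only cells with $n_\gamma\ge1$. Telescoping (3) in each cell gives
$$-\ln P_j(l^n|z^n)\le K(1+\ln n)+\sum_t\frac{36K}{T_{\gamma_t}}+\sum_\gamma X_\gamma,\qquad X_\gamma\equiv\Psi(b_\gamma+c_\gamma)-\Psi(b_\gamma).\tag{4}$$
Put
$$\ell_\gamma=\sum_\lambda c_\gamma(\lambda)\ln\frac1{q_\gamma(\lambda)},\qquad G_\gamma=n_\gamma\mathrm{KL}(p_\gamma\|q_\gamma)\ge0.$$
By (2), $\Psi(c_\gamma)=\ell_\gamma-G_\gamma$. Thus $X_\Omega=\ell_\Omega-G_\Omega$.

We will also use the following inequality. For $p,q,\theta\in\Delta$ with $q,\theta$ strictly positive, $\ln x\le x-1$ gives
$$\mathrm{KL}(p\|\theta)-2\,\mathrm{KL}(p\|q)=\sum_{\lambda:\,p(\lambda)>0}p(\lambda)\ln\frac{q(\lambda)^2}{p(\lambda)\theta(\lambda)}\le\chi^2(q\|\theta).\tag{5}$$

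Let $\gamma$ have parent $\pi$. The parent is full and $T_\gamma\le4T_\pi$, so $|b_\gamma|\le n_\pi/9$.

*If $\gamma$ is not full,* apply (2) with $\theta=q_\gamma$, and then (5):
$$X_\gamma\le\ell_\gamma+|b_\gamma|\,\mathrm{KL}(p_\pi\|q_\gamma)\le\ell_\gamma+\tfrac29G_\pi+\tfrac19n_\pi\chi_\pi.\tag{6}$$

*If $\gamma$ is full,* apply (2) with $\theta=(p_\gamma+q_\gamma)/2$:
$$X_\gamma\le\ell_\gamma-G_\gamma+n_\gamma\mathrm{KL}(p_\gamma\|\theta)+|b_\gamma|\,\mathrm{KL}(p_\pi\|\theta).$$
By convexity, $n_\gamma\mathrm{KL}(p_\gamma\|\theta)\le G_\gamma/2$. Since $\theta\ge q_\gamma/2$,
$$\chi^2(q_\pi\|\theta)\le2\sum_\lambda\frac{(q_\pi-q_\gamma)^2}\theta+2\sum_\lambda\frac{(q_\gamma-\theta)^2}\theta\le4\chi_\pi+\sum_\lambda\frac{(p_\gamma-q_\gamma)^2}{p_\gamma+q_\gamma}.$$
The last sum is at most $2\sum_\lambda(\sqrt{p_\gamma}-\sqrt{q_\gamma})^2\le2\,\mathrm{KL}(p_\gamma\|q_\gamma)$. Hence (5) yields
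$$\mathrm{KL}(p_\pi\|\theta)\le2\,\mathrm{KL}(p_\pi\|q_\pi)+4\chi_\pi+2\,\mathrm{KL}(p_\gamma\|q_\gamma).$$
Using $|b_\gamma|=n_\gamma/36\le n_\pi/9$ and $\frac12-\frac1{18}=\frac49$, we get
$$X_\gamma\le\ell_\gamma-\tfrac49G_\gamma+\tfrac29G_\pi+\tfrac49n_\pi\chi_\pi.\tag{7}$$

*Summation.* Every parent $\pi$ in (6) or (7) is full. Its own bound therefore contains $-\frac49G_\pi$, or $-G_\pi$ if it is the root. Its two children add at most $\frac49G_\pi+\frac89n_\pi\chi_\pi$. So $\sum_\gamma X_\gamma\le\sum_\gamma(\ell_\gamma+n_\gamma\chi_\gamma)$, and (4) gives the claim. ∎

**Proof of Lemma 2.** Since $(\sqrt x-\sqrt y)^2\le|x-y|$, the hypothesis for $a=1$ implies the one for $a=2$. In each cell $\gamma$, of level $i$, fix a point $x_\gamma$ and set
$$q_\gamma(\lambda)=\frac{f(\lambda|x_\gamma)+\varepsilon_i}{1+K\varepsilon_i}.$$

*Local errors.* If $(\sqrt x-\sqrt y)^2\le\varepsilon$, then $(x-y)^2\le\varepsilon(2\sqrt y+\sqrt\varepsilon)^2\le8\varepsilon y+2\varepsilon^2$. For $\eta\in[0,\varepsilon]$ and $\eta'\in[\varepsilon/4,\varepsilon]$, it follows that
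$$(x+\eta-y-\eta')^2\le16\varepsilon y+6\varepsilon^2\le24\varepsilon\,(y+\eta').\tag{8}$$
For positive vectors $v,w$ with $|v|\ge|w|\ge1$, and for $p\in\Delta$, we have
$$\chi^2\Big(\frac v{|v|}\Big\|\frac w{|w|}\Big)=\frac{|w|}{|v|^2}\sum_\lambda\frac{(v-w)^2}w-\Big(1-\frac{|w|}{|v|}\Big)^2\le\sum_\lambda\frac{(v-w)^2}w,$$
$$\mathrm{KL}\Big(p\Big\|\frac w{|w|}\Big)\le\sum_\lambda\frac{p^2}w-2+|w|=\sum_\lambda\frac{(p-w)^2}w.$$
Combined with (8), these give, for $z\in\gamma$,
$$\chi_\gamma\le24K\varepsilon_i,\qquad\mathrm{KL}(f(\cdot|z)\|q_\gamma)\le24K\varepsilon_i.$$
When $a=1$, we also have $\ln(f(\lambda|z)/q_\gamma(\lambda))\le\ln(1+K\varepsilon_i)\le K\varepsilon_i$ for every $\lambda$.

Let $i_t$ be the level of $\gamma_t$. For $a=1$, Lemma 1 now gives
$$R_n(P_j,f)\le K(1+\ln n)+K\sum_t\big(48\varepsilon_{i_t}+36/T_{\gamma_t}\big).\tag{9}$$
For $a=2$, the cell $\gamma_t$ is a function of $Z^t$. The conditional mean of $\ln(f(L_t|Z_t)/q_{\gamma_t}(L_t))$ is therefore $\mathrm{KL}(f(\cdot|Z_t)\|q_{\gamma_t})$, and (9) holds in expectation.

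*Choice of $j$.* Let $\varepsilon=\max(\varepsilon_u,1/n)$. Let $k\ge0$ be the integer with $4^{-k-1}<\varepsilon\le4^{-k}$, and take $j=u-k$.

A cell of depth at most $m$ has level $i\le u$, and it satisfies $T_\gamma\varepsilon_i\le1$. Indeed, either $T_\gamma=1$, or $T_\gamma\varepsilon_i\le4^{i-u+k}4^{u-i}\varepsilon_u\le1$. The cell serves at most $T_\gamma$ samples, so it contributes at most $84$ to the sum in (9).

A deeper cell has level $i\ge u$, so $\varepsilon_i\le\varepsilon$ and $1/T_\gamma\le4^{-k}<4\varepsilon$. Each sample it serves contributes at most $192\varepsilon$. The right side of (9) is thus at most
$$K\big(193+\ln n+84N_m+192n\varepsilon_u\big).$$

Apply this to the samples that $\tilde P_j$ does not discard. The discarded ones add at most $2^u\ln K$. Since $|j|\le\max(u,\log_4n)$, the prior weight of $j$ adds at most $\ln3+2^u+\frac12\ln n$. The total is within the stated bound. ∎

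**Proof of Lemma 3.** We first prove the continuity property established in [3]: if Borel sets $A_k$ decrease to $\emptyset$, then $\mathbb E\nu(A_k)\to0$.

Suppose not. As $0\le\nu\le1$, there is $\varepsilon>0$ such that the event $F=\{\inf_k\nu(A_k)>\varepsilon\}$ has positive probability. Set $k_1=1$. Given $k_i$, choose $n_i$, then $k_{i+1}>k_i$, then $m_i$, so that each of the following events has probability at most $2^{-i}$:

- $F$ occurs, but no $n\in[i,n_i]$ has $V_n(A_{k_i})>\varepsilon n$;
- some point of $Z^{n_i}$ lies in $A_{k_{i+1}}$;
- two distinct points of $Z^{n_i}$ share a cell of depth $m_i$.

Partition $\Omega$ into $\Omega\setminus A_1$ and the sets $(A_{k_i}\setminus A_{k_{i+1}})\cap\gamma$, for $i\ge1$ and $\gamma$ of depth $m_i$. By Borel–Cantelli, almost surely on $F$, every large $i$ admits an $n\ge i$ such that $Z^n$ visits more than $\varepsilon n$ parts. This contradicts SMV.

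Call a Borel set $A$ *approximable* if $\mathbb E\nu(A\triangle D)$ can be made arbitrarily small with $D$ a finite union of cells. Since $\nu$ is monotone and subadditive, approximable sets form an algebra. By the continuity property, this algebra is closed under increasing unions. It contains the cells, and hence all Borel sets.

Approximate each level set $h^{-1}(\theta)$ by such a union $D_\theta$. Let $g(z)$ be the first $\theta$ with $z\in D_\theta$, or a fixed value if there is none. Then $\{g\ne h\}\subseteq\bigcup_\theta\big(h^{-1}(\theta)\triangle D_\theta\big)$, which proves the lemma. ∎

**Proof of Theorem 1.** *Sufficiency.* Fix a model $f$, numbers $\varepsilon,\delta>0$ and an integer $M\ge1$. Round each $f(\lambda|z)$ up to a positive multiple of $\varepsilon/K$, and normalize. This gives a finitely valued model $h$ with $f\le e^\varepsilon h$ and $h\ge\eta\equiv\varepsilon/(K(1+\varepsilon))$. Take $g$ from Lemma 3, with values in the range of $h$, and let $E=\{g\ne h\}$.

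If $g$ is constant on cells of depth $m_0$, it satisfies the hypothesis of Lemma 2 with $a=1$ and $\varepsilon_i=\min(1,2^{m_0-i})$. Take $m=\lfloor\frac12\log_2n\rfloor$ and use $N_m\le2^{m+1}$. The regret of $P_{\rm inh}$ against $g$ is then at most $o(n)$, uniformly over sequences of length at most $n$.

Each point occurs fewer than $2^M$ times in the layers $r<M$ together. On these layers, the total regret of the copies of $P_{\rm inh}$ against $f$ is therefore at most
$$M\cdot o(n)+\varepsilon n+2^MV_n(E)\ln(1/\eta).$$

Layer $r$ contains at most $n2^{-r}$ distinct points, each at most $2^r$ times. By the Laplace bound following (3), the total regret of $P_{\rm pt}$ on the layers $r\ge M$ is at most
$$Kn\sum_{r\ge M}(1+r)2^{-r}=Kn(M+2)2^{1-M}.$$

At most $1+\log_2n$ layers are nonempty, so the two-component mixtures cost $O(\ln n)$ in all. Whatever the labels,
$$\limsup_n\tfrac1nR_n(P_{\rm kdi},f)\le\varepsilon+2^M\ln(1/\eta)\,\nu(E)+K(M+2)2^{1-M}.$$
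The positive part of the left side thus has expectation at most $\varepsilon+2^M\ln(1/\eta)\delta+K(M+2)2^{1-M}$. Let $\delta\to0$, then $M\to\infty$ and $\varepsilon\to0$.

*Necessity.* We adapt the random labelling argument of [6]. Let $(A_k)$ be a partition such that the number $M_n$ of visited parts has $\limsup M_n/n>0$ with positive probability. Give each part an independent uniform label $\sigma_k\in\{\lambda_1,\lambda_2\}$, and set $L_t=\sigma_k$ when $Z_t\in A_k$. For each $\sigma$, some model has zero loss on these labels.

Given the features and any random seed of $Q$, the sequence $L^n$ is uniform on $2^{M_n}$ values. Hence $\mathbb E[2^{M_n}Q(L^n|Z^n)]\le1$. By Markov's inequality and Borel–Cantelli, almost surely
$$-\ln Q(L^n|Z^n)\ge M_n\ln2-2\ln n\quad\text{for all large }n.\tag{10}$$
By Fubini's theorem, this holds almost surely for some fixed $\sigma$. So $Q$ is not pointwise universal. ∎

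**Proof of Corollary 1.** For any partition $(A_i)$ and any $k$, the number of parts visited by $Z^n$ is at most $k+\#\{t\le n:Z_t\notin A_1\cup\dots\cup A_k\}$. The ergodic theorem, followed by $k\to\infty$, gives SMV.

Let $f$ be the conditional law of $L_1$ given $Z_1$. Its normalized loss tends to $H(L_1|Z_1)$ by the ergodic theorem, so Theorem 1 gives the upper bound. For i.i.d. samples, $\mathbb E e^{-R_n(P_{\rm kdi},f)}\le1$. As in (10), the regret is then eventually at least $-2\ln n$, which gives the limit. ∎

**Proof of Theorem 2.** *(i) and (ii).* Lemma 2 applies with $\varepsilon_i=\min(1,\Lambda^a2^{-a\beta i})$, because $a\beta\le2$. Let $x=(\Lambda^an)^{1/(s+a\beta)}$, and let $m\ge0$ be the least integer with $2^{m/d}\ge x$. Since $1\le s\le d$,
$$2^u\le2^{sm/d}\le1+2x^s,\qquad N_m\le B(1+2x^s),\qquad n\varepsilon_u\le4n\Lambda^ax^{-a\beta}=4x^s.$$
The claims follow from $B\ge1$ and $P_{\rm kdi}\ge\frac12P_{\rm inh}$.

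*(iii).* Put
$$M=\big\lfloor(\Lambda^an/2)^{1/(d+a\beta)}\big\rfloor,\qquad\delta=\Lambda M^{-\beta},\qquad\rho=\lceil\delta^{-a}\rceil.$$
For large $n$, we have $\delta\le\frac14$, $M^d\rho\le n$ and $M^d\ge\frac14(\Lambda^an)^{d/(d+a\beta)}$. Take $M^d$ points $x_i$ at mutual distance at least $1/M$. Let $z^n$ contain each of them at least $\rho$ times. For $\sigma\in\{0,1\}^{M^d}$, define
$$f_\sigma(\lambda_1|z)=\frac{a-1}2+\max_i\,\sigma_i\big(\delta-\Lambda\|z-x_i\|_\infty^\beta\big)_+,$$
and put the remaining mass on $\lambda_2$. Then $f_\sigma\in\mathcal F_a(\beta,\Lambda)$. For $a=2$, this uses that the square root is 1-Lipschitz on $[\frac14,1]$.

Draw $\sigma$ uniformly. The law of the first $\rho$ labels at $x_i$ depends only on $\sigma_i$. The Hellinger affinity of its two possible laws is $(1-\delta)^{\rho/2}$ if $a=1$, and at most $(1-\delta^2/6)^\rho$ if $a=2$. Both are at most $e^{-1/6}$, so the total variation distance is at least $\tau=1-e^{-1/6}$. Pinsker's inequality gives $I(\sigma_i;L^n)\ge\tau^2/2$. As the $\sigma_i$ are independent, every $Q$ satisfies
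$$\mathbb E R_n(Q,f_\sigma)\ge I(\sigma;L^n)\ge\sum_iI(\sigma_i;L^n)\ge M^d\tau^2/2.$$
Some fixed $\sigma$ attains at least this average. ∎

**Proof of Proposition 1.** *(i).* In the tree of [9], the first sample $z$ to arrive in a leaf splits it by the test $x[J]\le z[J]$, with $J$ uniform. Lemma 1 of [9] holds for arbitrary sequences. For any fixed finite pruning, it bounds the loss of kd-switch by that of the best model constant on the cells of the pruning, plus $O(\log n)$.

Let $\mu$ be the law of $Z$, and let $\mathcal A_k$ be the limiting tree pruned at depth $k$. Its cells are boxes. By the Glivenko–Cantelli theorem for boxes, the limit superior of the normalized loss is almost surely at most $H(L|\mathcal A_k(Z))$ for every $k$, the entropy being computed with the tree fixed.

Fix a half-space $D=\{x:x[i]\le y\}$ with $y$ rational. For a cell of positive mass, put $p=\mu(D|\gamma)$ and $q=1-p$. Let
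$$Y_k=\sum_{\gamma\in\mathcal A_k}\mu(\gamma)\,pq.$$
This is the squared $L^2(\mu)$ distance from $\mathbf 1_D$ to the functions constant on the cells of $\mathcal A_k$. No split increases it.

Given the history up to the creation of $\gamma$, its splitting point has law $\mu(\cdot|\gamma)$. With probability at least $p/(2d)$, we have $J=i$, and this point lies in $D$ at or above a median of $x[i]$ on $\gamma\cap D$. The left child then lies in $D$ and holds at least half the mass of $\gamma\cap D$. The contribution of $\gamma$ falls to at most $\mu(\gamma)pq/(1+q)$, a decrease of at least $\mu(\gamma)pq^2/2$. By Jensen's inequality,
$$\mathbb EY_k-\mathbb EY_{k+1}\ge\frac1{4d}\,\mathbb E\sum_{\gamma\in\mathcal A_k}\mu(\gamma)(pq)^2\ge\frac{(\mathbb EY_k)^2}{4d}.$$

Hence $Y_k\downarrow0$ almost surely, simultaneously for all such $D$. These half-spaces generate the Borel sets, so the partitions $\mathcal A_k$ generate them up to $\mu$-null sets. Martingale convergence gives $H(L|\mathcal A_k(Z))\to H(L|Z)$.

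*(ii).* Take independent variables: $U$ uniform on $[1,2]$, $\xi_t$ uniform on $(\frac1{t+1},\frac1t)$, and fair signs $\sigma_t$. Let $\psi_\pm(x)$ be the point with all coordinates $\frac12\pm\frac x6$. Set $Z_t=\psi_{\sigma_t}(U+\xi_t)$ and let $L_t$ encode $\sigma_t$. The two classes are at distance at least $\frac13$, so a 3-Lipschitz model has zero loss.

A point with sign $+$ lies above all later points, and a point with sign $-$ lies below them. The order relations in $Z^t$ are therefore determined by $\sigma^{t-1}$. Given its seed, an order-based $Q$ thus defines a subprobability on sign sequences, so $\mathbb E[2^nQ(L^n|Z^n)]\le1$. The loss bound follows as in (10).

It remains to check SMV. Given a partition $(A_k)$, the sets $\psi_+^{-1}(A_k)\cap\psi_-^{-1}(A_{k'})$ partition $[1,3]$. Almost surely, $U$ is a Lebesgue density point of the part $D$ containing it. For $2^i\le t<2^{i+1}$, the $\xi_t$ have densities at most $4^{i+1}$ on disjoint subintervals of $(0,2^{-i})$. Therefore
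$$\sum_{2^i\le t<2^{i+1}}\mathbb P(U+\xi_t\notin D\mid U)\le4^{i+1}\,\mathrm{Leb}\big([U,U+2^{-i}]\setminus D\big)=o(2^i).$$
By the strong law for independent bounded variables, applied given $U$, all but $o(n)$ points of $Z^n$ lie in at most two parts. ∎

**Proof of Theorem 3.** *Upper bound.* There are $O(\log n)$ active indices, each at most $\log_2n$. If the serving cell of index $j$ has depth $k\ge1$, its parent is full and so has capacity less than $n$. Thus $\lfloor(k-1)/d\rfloor\le j+\log_4n$, and $k\le d(1+\frac32\log_2n)$.

The walk therefore costs $O(d\log n)$. It reads one record per active index, and using, updating or replacing a record costs $O(K)$. At most two indices are activated per step, and their weights come from geometric sums. The dictionary operation costs $O(d\log n+K)$. Only two copies of $P_{\rm inh}$ are touched. Both the walks and the lookup examine $z_n$ through threshold tests alone.

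*Lower bound.* Fix $\alpha'\in(\alpha,1)$. Choose disjoint sets $X_i$ of $\lceil2^{\alpha'i}\rceil$ points on the diagonal of $\Omega$. Label each $X_i$ alternately by $\lambda_1,\lambda_2$ along the diagonal, so that some model has zero loss. For $2^i\le t<2^{i+1}$, draw $Z_t$ independently and uniformly from $X_i$. Only $O(n^{\alpha'})$ distinct points occur by time $n$, so SMV holds.

Given the past and any random seed, the tests at a large time $t$ divide the diagonal into at most $t^\alpha$ intervals on which the prediction is constant. On each interval, one of $\lambda_1,\lambda_2$ receives probability at most $\frac12$. If the interval contains $m$ points of $X_i$, at least $(m-1)/2$ of them carry that label. So the loss at time $t$ is at least $\ln2$ with probability at least
$$\tfrac12\big(1-t^\alpha/|X_i|\big)\longrightarrow\tfrac12.$$
Universality would force the fraction of such times to tend to $0$ almost surely, and hence in expectation. This is a contradiction. ∎
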